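# Bayes optimal classification resulting from a spherical k-means, for any number of clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balanced mixtures of $k$ spherically symmetric components with equidistant means are considered, and the $k$ cluster centers are required to lie on a sphere around the center of the mixture. For every $k$, every separation and every scale mixture of normal distributions, the Bayes rule is shown to be the only global solution of the spherical $k$-means procedure. Under a moment condition, the same holds for the constrained $k$-means, $k$-medoids and several bounded penalties. When the dimension $p$ exceeds a threshold depending only on $k$, one of these criteria is optimal under every radially non-increasing noise density with a finite mean. Without the constraint, these statements are false. Robustness is then studied. Under normality, the largest breakdown point of an unconstrained generalized $k$-means, over all continuous increasing penalties, is shown to be of order $p^{-1/2}$, with its exact constant. In contrast, when the center is known and the noise scale is bounded, a bounded version of the spherical criterion has an excess error rate $O_P(\varepsilon+p/n)$ under a fraction $\varepsilon$ of outliers, with constants free of the dimension.

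*Keywords:* Bayes rule, Breakdown point, Cluster analysis, Error rate, Gaussian maxima, Principal points, Spherical $k$-means.

## 1. Introduction

When data come from a mixture, a clustering procedure can be judged as a classifier, by comparing its error rate with that of the Bayes rule. Two questions then arise. Does the procedure reach the Bayes error rate without seeing any label? Does it stay close to it in the presence of outliers?

The published exact results on the first question concern two groups. Qiu and Tamhane (2007) and Qiu (2010) treated normal mixtures in one and two dimensions, and Yamamoto and Shinozaki (2000) located the two principal points of a spherical mixture. Ruwet and Haesbroeck (2013) considered general spherical components and general penalties. They measured robustness and efficiency through influence functions of the error rate, and left the case of $k$ clusters open. A related conjecture on symmetric mixtures is due to Mixon et al. (2017).

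For $k\ge3$, the difficulty is to identify a global optimum, and it is already present when the means coincide. In that case, Mulgund (2026a) proved that the regular simplex is the best set of $k$ centers of equal norm, which settled the simplex mean width and weak simplex conjectures. Stronger forms were given by Mulgund (2026b) and Jin et al. (2026). Gou and Long (2026) removed the norm constraint for $k=3$ by a computer-assisted proof. All these results concern a single spherical component. The spherical $k$-means of Dhillon and Modha (2001) has been studied under weak signals by Balanov and Bendory (2026).

The aim of this paper is to answer both questions for any number of clusters, with centers of equal norm. The main tool is an extension of the comparison of Mulgund (2026a) to mixtures with an arbitrary separation. It also provides a quadratic growth condition, from which the robustness results follow. These results are contrasted with a limitation of the penalty approach of García-Escudero and Gordaliza (1999): in high dimension, no choice of the penalty makes it robust.

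Throughout, $|\cdot|$ is the Euclidean norm, and $\varphi$ and $\Phi$ are the standard normal density and distribution function. The letters $c$ and $C$ denote positive constants that may change from line to line.

Section 2 describes the model and the procedures. Section 3 gives the optimality results. Section 4 deals with contamination and Section 5 with finite samples. Section 6 concludes, and the proofs are in the Appendix.

## 2. The k-means procedures

Let $k\ge2$ and $p\ge k-1$. Let $\mu_1,\dots,\mu_k\in\mathbb R^p$ satisfy $\sum_j\mu_j=0$ and $|\mu_i-\mu_j|=\Delta>0$ for $i\ne j$. The model is

$$\textbf{(O)}\qquad X=A\mu_Y+SZ .$$

Here the label $Y$ is uniform on $\{1,\dots,k\}$, $Z\sim N(0,I_p)$, and $(A,S)$ is any pair of positive random variables. The three objects $Y$, $Z$ and $(A,S)$ are independent. Taking $A=1$ gives all scale mixtures of normals, including the Student and Cauchy distributions. A random $A$ lets the strength of the signal vary between observations. The normal model $A=S=1$ is denoted by **(N)**.

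By symmetry, the origin is the value at (O) of any location functional that is equivariant under isometries. It is taken as known, except in Section 4.2 and at the end of Section 5.

The generalized $k$-means with penalty $\Omega$ minimizes

$$E\,\Omega\big(\min_i|X-t_i|\big)\tag{1}$$

over $t_1,\dots,t_k\in\mathbb R^p$. Its constrained version takes $t_i=ru_i$, where $r>0$ and $U=(u_1,\dots,u_k)$ consists of unit vectors. The nearest center to $x$ is then the one achieving

$$M_U(x)=\max_i\langle x,u_i\rangle ,$$

and this defines the clustering rule of $U$. Four criteria $Q(U)$, all to be maximized, are considered.

**(a)** $Q(U)=E\,M_U(X)$, assuming $E|X|<\infty$. This is the spherical $k$-means on the raw data.

**(b)** $Q(U)=E[M_U(X)/|X|]$, with no moment assumption. This is the spherical $k$-means on normalized data.

**(c)** $Q(U)=-E\,\Omega(\min_i|X-ru_i|)$ for a fixed $r>0$, assuming $E\,\Omega(|X|+r)<\infty$. The penalty is not identically zero and has the form

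$$\Omega(t)=c_0t^2+\int_{(0,\infty)}\big(1-e^{-\beta t^2/2}\big)\,\Lambda(d\beta),\tag{2}$$

where $c_0\ge0$ and $\Lambda$ is a nonnegative measure. In other words, $\Omega$ is a Bernstein function of $t^2$. Examples are $t^2$ ($k$-means), $t$ ($k$-medoids), $\log(1+t^2)$, $t^2/(1+t^2)$ and $1-e^{-t^2}$.

**(d)** $Q(U)=E\,\Phi(M_U(X))$, assuming $S\le1$. Here a bounded function is applied to the best inner product rather than to the distance.

Let $a_j=\mu_j/|\mu_j|$, $U_*=(a_1,\dots,a_k)$ and $M_*=M_{U_*}$. Two discrepancies are used:

$$D(U)=\sum_i\min_j|u_i-a_j|^2,\qquad d(U)^2=\min\sum_i|u_i-a_i|^2,$$

the last minimum being taken over the relabelings of $U$.

## 3. Error rate

The error rate ER of a clustering rule is its probability of misclassification under the model, for the best matching of clusters with labels. Under (O), the $j$th component density is, for fixed $|x|$, an increasing function of $\langle x,a_j\rangle$, and this function is the same for all $j$. The Bayes rule is therefore the rule of $U_*$. Its error rate is denoted by $\mathrm{ER}^{\mathrm{BR}}$.

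**Theorem 1.** *Assume model (O), with any $k\ge2$, $p\ge k-1$ and $\Delta>0$. Under the assumption stated with it, each of the criteria (a)–(d) has $U_*$ as its unique maximizer, up to relabeling. The resulting error rate is $\mathrm{ER}^{\mathrm{BR}}$.*

Criterion (a) has a form in which no constraint appears. Let $(C_1,\dots,C_k)$ be any measurable partition. Then $\sum_i|E[X1_{C_i}(X)]|$ is the maximum over $U$ of $\sum_iE[\langle X,u_i\rangle1_{C_i}(X)]$, and this last sum is at most $E\,M_U(X)$. Hence, up to null sets, the Bayes partition is the only maximizer of

$$\sum_iP(X\in C_i)\,\big|E[X\mid X\in C_i]-EX\big| .\tag{3}$$

The usual $k$-means maximizes the same sum with squared norms, that is, the between-cluster variance.

The square changes the conclusion. Take $A=1$, and let $S=1/\delta$ with probability $\delta$ and $S=1$ otherwise. Since $ES\le2$, the between-cluster variance of the Bayes partition, which equals $(EM_*(X))^2$, stays bounded as $\delta\to0$. The cell $\{x_1>1/\delta\}$ alone contributes $(1+o(1))\,\varphi(1)^2/(\delta\,\Phi(-1))$. For small $\delta$, the unconstrained $k$-means is thus not Bayes optimal. This is already so for $k=2$, so that Proposition 1 of Ruwet and Haesbroeck (2013) needs a restriction on the generator. That symmetric distributions may have asymmetric principal points is well known (see Tarpey, 1994).

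Theorem 1 rests on the following comparison. Put $m=\Delta/\sqrt2$ and $\rho=\sqrt{1-1/k}$. Let $Z_0\sim N(0,1)$ be independent of $X$, and define

$$T_U=\rho\,M_U(X)+\frac{Z_0}{\sqrt k}+\frac mk .$$

**Theorem 2.** *Under model (N), for every $U$ and every $\tau\in\mathbb R$,*

$$P(T_U\le\tau)\ \ge\ \Phi(\tau-m)\,\Phi(\tau)^{k-1}\,e^{\eta D(U)} ,$$

*with equality for $U=U_*$. The number $\eta=\eta(k,m,\tau)>0$ is continuous in $(m,\tau)$ and depends neither on $U$ nor on $p$.*

In the limit $m\to0$, this gives the inequality of Mulgund (2026a, Theorem 2.1). The factor $e^{\eta D(U)}$ is what forces the centers to point towards the means.

The next result removes the scale mixture assumption in high dimension.

**Theorem 3.** *For each $k\ge2$ there is a $p_0(k)$ with the following property. Let $p\ge p_0(k)$ and $X=A\mu_Y+N$, where $A>0$, $Y$ and $N$ are independent, $N$ has any spherically symmetric density, and $EA+E|N|<\infty$. Then, for every $\Delta>0$, $U_*$ is the unique maximizer of (a), up to relabeling. If the density is radially non-increasing, the resulting rule is a Bayes rule.*

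The threshold depends neither on the noise distribution nor on the separation. Finally, the assumptions on the weights and on the means cannot be relaxed.

**Proposition 1.** *Consider the mixtures $\sum_j\pi_jN(\xi_j,\sigma^2I_p)$ with $p\ge k-1$, $k$ distinct means, positive weights and $\sum_j\pi_j\xi_j=0$. A maximizer of (a) gives the Bayes rule for every $\sigma>0$ if and only if the weights are equal and the means are equidistant.*

## 4. Error rate under contamination

### 4.1. Contamination model

Let $F$ be the model distribution. The rule is now computed under $F_\varepsilon=(1-\varepsilon)F+\varepsilon G$, while its error rate is still evaluated under $F$.

### 4.2. Penalties applied to the distance

Assume model (N) and consider the unconstrained problem (1). Let $\mathcal P$ be the class of continuous, strictly increasing penalties with $\Omega(0)=0$ and $E\,\Omega(|X|+r)<\infty$ for all $r$. The penalty may be chosen with full knowledge of $p$, $k$ and $\Delta$.

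The breakdown point $\varepsilon^*(\Omega,p)$ is the infimum of those $\varepsilon$ for which the optimal centers under $F_\varepsilon$ are not uniformly bounded over compactly supported $G$. Let $B_l$ be the between-cluster variance achieved by the usual $l$-means under (N). One has $0=B_1<B_2<\dots<B_k$, and these numbers do not depend on $p$ once $p\ge2k-1$.

**Theorem 4.** *Under model (N), with $k$ and $\Delta$ fixed and $p\to\infty$,*

$$\sup_{\Omega\in\mathcal P}\varepsilon^*(\Omega,p)=\frac{B_k-B_{k-1}+o(1)}{2\sqrt{\pi p}} .$$

*Moreover, let $K>(k-1)B_k/(2\sqrt\pi)$ and $\varepsilon=K/\sqrt p$. For all large $p$ and every $\Omega\in\mathcal P$, a suitable $G$ brings the error rate arbitrarily close to $1-1/k$, the error rate of random guessing.*

The supremum is approached by bounded penalties that rise sharply at distance $\sqrt p$. A bounded influence function, or even a bounded penalty, therefore gives little protection in high dimension.

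The first step of the proof follows the reasoning of Huber (1984) for redescending estimators. The dependence of breakdown on cluster separation was stressed by García-Escudero and Gordaliza (1999) and Gallegos and Ritter (2005). The conclusion is reminiscent of the dimension-dependent bound of Maronna (1976) for M-estimators of scatter.

### 4.3. The spherical k-means

**Proposition 2.** *Under model (O), there is a $C$, depending on $k$, $\Delta$, $p$ and the law of $(A,S)$, with the following property. For every $\varepsilon\le1/2$ and every $G$, any maximizer $U$ of (b) under $F_\varepsilon$ satisfies*

$$\mathrm{ER}(U)-\mathrm{ER}^{\mathrm{BR}}\le C\varepsilon^2 .$$

The integrand of (b) is taken to be $0$ at $x=0$. For any number of clusters, the first order influence function of the error rate thus vanishes, and the second order effect is bounded uniformly in the position of the outliers.

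## 5. Finite-sample loss

With criterion (d), the dependence of the constant on the dimension disappears.

**Theorem 5.** *Assume model (O) with $S\le1$ and $EA^2<\infty$. Draw $n$ independent observations, and let at most $\varepsilon n$ of them be replaced arbitrarily. Let $\hat U$ maximize $\sum_l\Phi(M_U(x_l))$ on the modified sample. Then, for $0<\delta<1$, with probability at least $1-\delta$,*

$$\mathrm{ER}(\hat U)-\mathrm{ER}^{\mathrm{BR}}\le C\Big(\varepsilon+\frac{p}{n\delta^2}\Big),$$

*where $C$ depends only on $k$, $\Delta$ and the law of $(A,S)$.*

Suppose now that, under (N), the origin is replaced by an estimate $\hat\mu$. The bound then only gains a term $C|\hat\mu|$, as shown in the proof. The trimmed mean of Lugosi and Mendelson (2021) achieves $|\hat\mu|=O_P(\sqrt\varepsilon+\sqrt{p/n})$ for small $\varepsilon$, with constants free of $p$. A small fixed fraction of outliers is therefore tolerated in every dimension, which Theorem 4 rules out for the criteria (1).

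## 6. Conclusion

Under balanced mixtures with equidistant means, placing the centers on a sphere makes $k$-means type procedures exactly Bayes optimal, whatever the number of clusters and their overlap. This holds for all scale mixtures of normals and, for criterion (a), for all radially non-increasing noise densities with a finite mean in high dimension. Robustness in high dimension can be obtained by bounding a function of the inner product, and cannot be obtained in (1) by any penalty in $\mathcal P$.

Some questions are not settled here. Theorem 1 shows that, under (N), the unconstrained $k$-means can only fail to be Bayes optimal by using centers of unequal norms. It does not prove that this never happens. Penalties outside the class (2) are not covered by Theorem 1, and $p_0(k)$ is not explicit. Finally, all the results concern global optima, and nothing is claimed about the algorithms that search for them.

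## Appendix

One recent result is used. It is Lemma 4.1 of Mulgund (2026a), who gives a direct proof and also derives it from work of Milman, Nakamura and Tsuji (2026).

**Lemma 1.** *Let $(\zeta_1,\dots,\zeta_k)$ be a centered, possibly singular, normal vector with unit variances. Let $f_i\ge0$ be bounded log-concave functions with $Ef_i(\zeta_i)>0$ and $E[\zeta_if_i(\zeta_i)]=0$. Then $E\prod_if_i(\zeta_i)\ge\prod_iEf_i(\zeta_i)$.*

Put $\lambda=\varphi/\Phi$ and $H(s)=s+\lambda(s)$. The conditional mean and variance of $s-Z_0$ given $Z_0\le s$ are $H(s)$ and $H'(s)=1-\lambda(s)H(s)\in(0,1)$. The map $H$ is an increasing bijection from $\mathbb R$ onto $(0,\infty)$, and $H''=\lambda''>0$ (Sampford, 1953). Define $J$ on $(0,\infty)$ by

$$J(H(s))=-\log\Phi(s)-\tfrac12\lambda(s)^2 .$$

Differentiation gives, at the point $H(s)$,

$$J'=-\lambda(s)<0,\qquad J''=\frac1{H'(s)}-1>0,\qquad J'''=-\frac{H''(s)}{H'(s)^3}<0 .$$

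As $J(\infty)=0$, $J$ is positive. Also $J(0+)=\infty$, because $J(H)=\log(\sqrt{2\pi}\,\lambda)-\lambda H+H^2/2$ and $\lambda H<1$.

The next lemma is the tilting argument of Mulgund (2026a, Section 5), carried out with unequal thresholds.

**Lemma 2.** *Let $W$ be a standard normal vector, let $v_i$ be unit vectors and let $\tau_i\in\mathbb R$. For every $z$ such that all the numbers $\tau_i-\langle z,v_i\rangle$ are positive,*

$$-\log P\big(\langle W,v_i\rangle\le\tau_i\text{ for all }i\big)\le\tfrac12|z|^2+\sum_iJ\big(\tau_i-\langle z,v_i\rangle\big).$$

**Proof.** The right-hand side tends to infinity at the boundary of its domain and as $|z|\to\infty$. It therefore has a minimizer, and it is enough to treat that $z$. Write $\tau_i-\langle z,v_i\rangle=H(s_i)$. The first order condition is $z=-\sum_i\lambda(s_i)v_i$.

Let $f_i(y)=e^{\lambda(s_i)y}1\{y\le H(s_i)\}$. Completing the square gives $Ef_i(Z_0)=e^{-J(H(s_i))}$ and $E[Z_0f_i(Z_0)]=0$. After the shift $W\mapsto W+z$, the probability equals $e^{-|z|^2/2}E\prod_if_i(\langle W,v_i\rangle)$. Lemma 1 concludes. ∎

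**Proof of Theorem 2.** Let $e_j$ be the coordinate vectors of $\mathbb R^{p+1}$ and let $\mathbf 1=e_1+\dots+e_k$. Identify $\mathbb R^p$ with $\mathbf 1^\perp$ in such a way that $\mu_j=m(e_j-\mathbf 1/k)$. Put

$$\tilde X=X+\Big(\frac{Z_0}{\sqrt k}+\frac mk\Big)\mathbf 1,\qquad v_i=\rho u_i+\mathbf 1/k .$$

Given $Y=j$, $\tilde X\sim N(me_j,I_{p+1})$. Moreover, $T_U=\max_i\langle\tilde X,v_i\rangle$. The $v_i$ are unit vectors, and their first $k$ coordinates satisfy

$$\sum_{j=1}^kv_{ij}=1,\qquad\sum_{j=1}^kv_{ij}^2\le1 .\tag{A.1}$$

For $U=U_*$ one has $v_i=e_i$, which gives the equality case.

Let $P_j=P(T_U\le\tau\mid Y=j)$, and set

$$\lambda_0=\lambda(\tau),\qquad\lambda_1=\lambda(\tau-m),\qquad\alpha=H(\tau)-H(\tau-m)=m+\lambda_0-\lambda_1>0 .$$

Apply Lemma 2 with $\tau_i=\tau-mv_{ij}$ and $z=-\lambda_0\mathbf 1-(\lambda_1-\lambda_0)e_j$. By (A.1),

$$\tau_i-\langle z,v_i\rangle=H(\tau)-\alpha v_{ij}\ge H(\tau-m)>0 .$$

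With $h(y)=J(H(\tau)-\alpha y)$ for $y\le1$, this yields

$$-\log P_j\le\tfrac12\big(\lambda_1^2+(k-1)\lambda_0^2\big)+\sum_ih(v_{ij}).\tag{A.2}$$

The inequalities (A.2) are now summed over $j$, and each center is treated separately. As in the proof of the inequality of Bennett (1962), write

$$h(y)=h(0)+h'(0)y+y^2R(y),\qquad R(y)=\int_0^1(1-t)\,h''(ty)\,dt .$$

Since $h''>0$ and $h'''>0$, $R$ is positive and increasing on $(-\infty,1]$. On $[0,1]$, $R'\ge\eta_0:=\frac16\min_{[0,1]}h'''>0$. Let $\bar v_i=\max_{j\le k}v_{ij}\in(0,1]$. By (A.1),

$$\sum_jh(v_{ij})\le kh(0)+h'(0)+R(\bar v_i)\le(k-1)h(0)+h(1)-\eta_0(1-\bar v_i).$$

Furthermore,

$$1-\bar v_i=\tfrac12\min_j|v_i-e_j|^2=\tfrac12\rho^2\min_j|u_i-a_j|^2 .$$

By the definition of $J$, $h(0)+\lambda_0^2/2=-\log\Phi(\tau)$ and $h(1)+\lambda_1^2/2=-\log\Phi(\tau-m)$. Averaging (A.2) over $j$ thus gives

$$\frac1k\sum_j\log P_j\ge\log\big[\Phi(\tau-m)\Phi(\tau)^{k-1}\big]+\eta D(U),\qquad\eta=\frac{\rho^2\eta_0}{2k}.$$

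The inequality between the arithmetic and geometric means concludes. ∎

**Proof of Theorem 1.** First let $(A,S)=(a,s)$ be constant, and put $\sigma=s/\sqrt{k-1}$. Consider $T_U$ for the normal model $X/s$. Then $M_U(X)+\sigma Z_0=\ell(T_U)$, where $\ell$ is an increasing affine map not depending on $U$.

Suppose that $\psi(y)=E\chi(y+\sigma Z_0)$, with $\chi$ non-decreasing, non-constant and of at most exponential growth. Theorem 2 and $e^x\ge1+x$ give

$$E\psi(M_*)-E\psi(M_U)=\int\big[P(T_U\le\tau)-P(T_{U_*}\le\tau)\big]\,d(\chi\circ\ell)(\tau)\ge\kappa D(U),\tag{A.3}$$

where $\kappa=\int\eta\,\Phi(\tau-m)\Phi(\tau)^{k-1}\,d(\chi\circ\ell)(\tau)$ is positive and free of $p$.

This applies to $\psi(y)=y$ and to $\psi(y)=e^{\theta y}$ with $\theta>0$. If $s\le1$, it also applies to $\psi=\Phi$, with $\chi$ the distribution function of $N(0,1-\sigma^2)$.

Next, let $\beta>0$. Multiplying the $N(a\mu_j,s^2I)$ density by $e^{-\beta|x|^2/2}$ gives a multiple of the density of

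$$N\Big(\frac{a\mu_j}{1+\beta s^2},\ \frac{s^2}{1+\beta s^2}I\Big).$$

The multiple does not depend on $j$, because the $|\mu_j|$ are equal. So (A.3) remains true, with another $\kappa>0$, when the weight $e^{-\beta|X|^2/2}$ is inserted in both expectations, for $\psi(y)=y$ and $\psi(y)=e^{\theta y}$.

Criterion (b) is a positive mixture of such terms, since

$$|x|^{-1}=(2\pi)^{-1/2}\int_0^\infty\beta^{-1/2}e^{-\beta|x|^2/2}\,d\beta .$$

So is criterion (c), up to terms free of $U$, by (2) and $\min_i|x-ru_i|^2=|x|^2+r^2-2rM_U(x)$. Integrating over $\beta$ and over $(A,S)$ gives, for each of the four criteria,

$$Q(U_*)-Q(U)\ge\kappa D(U)\quad\text{for all }U,\tag{A.4}$$

with $\kappa>0$. For (a) and (d), $\kappa$ is free of $p$.

A maximizer thus has $D(U)=0$, so each $u_i$ is one of the $a_j$. If some $a_j$ is omitted, then $M_U\le M_*$, with strict inequality on an open set. Each criterion is strictly increasing in $M_U$, so such a $U$ is not a maximizer. ∎

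**Lemma 3.** *Suppose that (A.4) holds and that $|Q(U)-Q(U')|\le L(\sum_i|u_i-u_i'|^2)^{1/2}$. Let $\gamma>0$ be the smallest value of $Q(U_*)-Q(U')$ over the tuples $U'$ made of $a_j$'s and omitting one of them. Then*

$$Q(U_*)-Q(U)\ge\min\Big\{\kappa,\ \frac{\kappa\gamma^2}{16kL^2},\ \frac{\gamma}{8k}\Big\}\,d(U)^2 .$$

**Proof.** Replace each $u_i$ by a nearest $a_j$. If no $a_j$ is omitted, then $d(U)^2=D(U)$. Otherwise, the left-hand side is at least

$$\max\{\kappa D(U),\ \gamma-L\sqrt{D(U)}\}\ge\min\{\kappa\gamma^2/(4L^2),\ \gamma/2\},$$

and $d(U)^2\le4k$. ∎

**Proof of Theorem 3.** Here all constants depend on $k$ only. Let $q=2k-1$ and fix a copy of $\mathbb R^q$ containing the means. Rotations fixing the means change neither the criterion nor $d(U)$, so $U$ may be taken in $\mathbb R^q$.

After conditioning on $(A,|N|)$ and rescaling, $N$ is uniform on the sphere of radius $\sqrt p$. Its projection on $\mathbb R^q$ has density

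$$f_p(z)\propto(1-|z|^2/p)_+^{(p-q-2)/2}.$$

For a spherically symmetric function $g$ on $\mathbb R^q$, put

$$\nu_{g,t}(x)=\frac1k\sum_jg(x-ta_j),\qquad I_g(t)=\int(M_*-M_U)\,\nu_{g,t}.$$

It must be shown that $I_{f_p}(t)>0$ whenever $t>0$ and $d=d(U)>0$.

Let $\|g\|$ be the supremum of $(1+|z|)^{q+2}|\partial g(z)|$ over $z$ and over all partial derivatives $\partial$ of order $0$ to $3$. Let $\phi_s$ be the $N(0,s^2I_q)$ density. For large $p$, these derivatives of $f_p$ are bounded by $Ce^{-|z|^2/5}$, and they converge locally uniformly to those of $\phi_1$. Hence $\|f_p-\phi_1\|\to0$.

*Step 1: a quadratic bound.* Label $U$ so that $w_i=u_i-a_i$ satisfies $\sum_i|w_i|^2=d^2$. On the $j$th Bayes cell $C_j$, write

$$M_U(x)-M_*(x)=\langle x,w_j\rangle+e(x).$$

Then $0\le e(x)\le2d|x|$. Also, $e$ vanishes outside the cone $K_d$ where the two largest of the $\langle x,a_i\rangle$ differ by at most $2d|x|$. This cone covers a fraction at most $Cd$ of each sphere centered at the origin.

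Let $\nu$ be invariant under the orthogonal maps that permute the $a_j$. Then $\int_{C_j}x\,\nu=b\,a_j$, with $b=k^{-1}\int M_*\nu$. As $\langle a_j,w_j\rangle=-|w_j|^2/2$,

$$\int(M_*-M_U)\,\nu=\frac{bd^2}2-\int e\,\nu,\qquad\int e\,|\nu|\le Cd^2\sup_{K_d}(1+|x|)^{q+2}|\nu(x)| .\tag{A.5}$$

*Step 2: large $t$.* Fix $d_0>0$ such that $K_{d_0}$ contains no $a_j$. On this cone, $|x-ta_j|\ge c|x|$ for all $t\ge0$. For $\nu=\nu_{f_p,t}$, Jensen's inequality gives $b\ge t/k$. So (A.5) yields

$$I_{f_p}(t)\ge\big(t/(2k)-C\big)d^2\quad\text{when }d\le d_0 .$$

When $d\ge d_0$, compactness gives $k^{-1}\sum_j(1-M_U(a_j))\ge c$. Since $M_U$ and $M_*$ are 1-Lipschitz, $I_{f_p}(t)\ge ct-C$. Hence $I_{f_p}(t)>0$ for all $t\ge t_1$, where $t_1$ depends only on $k$.

*Step 3: $t\le t_1$.* For $\tau\in[0,1]$ and bounded $m$, one has $\alpha\ge cm$ in the proof of Theorem 2, and so $\eta\ge cm^3$. The gap $\gamma$ of Lemma 3 is continuous and positive for $t\in[0,2t_1]$, including $t=0$. So (A.3) and Lemma 3 give $I_{\phi_1}(t)\ge ct^3d^2$ on that interval. By scaling, the same bound holds for $I_{\phi_s}$ on $[0,t_1]$ when $s$ is close to $1$.

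For any spherically symmetric $g$ with $\|g\|<\infty$, $I_g'(0)=0$ because $\sum_ja_j=0$. The function $M_*-M_U$ is homogeneous of degree one. In polar coordinates, $I_g(0)$ is therefore a multiple of $\int|z|g$. After integration by parts in the radius, $I_g''(0)$ is likewise a multiple of $\int|z|^{-1}g$. Applying (A.5) to $\partial_t^3\nu_{g,t}$ gives

$$|I_g'''(t)|\le C\|g\|d^2\quad\text{for }t\le t_1 .$$

Choose $\theta_p$ and $s_p$ such that $g_p=f_p-\theta_p\phi_{s_p}$ satisfies $\int|z|g_p=\int|z|^{-1}g_p=0$. These equations prescribe $\theta_ps_p$ and $\theta_p/s_p$, both of which tend to $1$. Thus $\|g_p\|\to0$, and Taylor's formula gives

$$I_{f_p}(t)=\theta_pI_{\phi_{s_p}}(t)+I_{g_p}(t)\ge(c-C\|g_p\|)\,t^3d^2 .$$

This is positive for $p\ge p_0(k)$. Finally, for a non-increasing density, the $j$th component density is non-decreasing in $\langle x,a_j\rangle$ for fixed $|x|$. So $U_*$ gives a Bayes rule. ∎

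**Proof of Proposition 1.** Sufficiency is Theorem 1. For necessity, let $U_\sigma$ be a maximizer giving the Bayes rule, labeled as the classes. As $\sigma\to\infty$, $Q(U)/\sigma$ tends to $EM_U(Z)$ uniformly in $U$. This limit is maximized only by the centered regular simplices (Mulgund, 2026a, Corollary 2.7). So $U_\sigma$ approaches a regular simplex, and it is affinely independent for large $\sigma$.

Any two of its cells then share a facet, which lies in $\{\langle x,u_i-u_j\rangle=0\}$. This hyperplane must be the Bayes boundary

$$\langle x,\xi_i-\xi_j\rangle=\sigma^2\log(\pi_j/\pi_i)+\tfrac12\big(|\xi_i|^2-|\xi_j|^2\big).$$

The right-hand side vanishes for all large $\sigma$, so $\pi_i=\pi_j$. Also, $\xi_i-\xi_j$ is a multiple of $u_i-u_j$. Summing around triangles and using affine independence shows that all these multiples coincide. Letting $\sigma\to\infty$, the means are equidistant. ∎

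**Proof of Theorem 4.** Minimizers exist under $F_\varepsilon$: along a minimizing sequence, at least one center stays bounded, and those that escape can be replaced by fixed points. Let $V_l$ be the minimum of (1) under $F$ with $l$ centers. A bounded $\Omega$ is normalized so that $\Omega(\infty)=1$.

*Step 1: the breakdown point.* Let $G$ be a point mass at $y$. Placing one center at $y$ gives a value $(1-\varepsilon)V_{k-1}$. Centers staying in a fixed ball give at least $(1-\varepsilon)V_k+\varepsilon\,\Omega(|y|-O(1))$. Letting $|y|\to\infty$ shows that $\varepsilon^*=0$ for unbounded $\Omega$. For bounded $\Omega$, it shows that breakdown occurs when $\varepsilon>(1-\varepsilon)(V_{k-1}-V_k)$.

Conversely, let $\Omega$ be bounded. For any $G$, the optimal value is at most $(1-\varepsilon)V_k+\varepsilon$. Since $\Omega(\min(a,b))\ge\Omega(a)+\Omega(b)-1$, a configuration with a center of norm at least $L$ has value at least $(1-\varepsilon)V_{k-1}-o(1)$ as $L\to\infty$. Therefore

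$$\frac{\varepsilon^*}{1-\varepsilon^*}=V_{k-1}-V_k .\tag{A.6}$$

*Step 2: expansion of $V_l$.* As above, the centers may be taken in $\mathbb R^q$ with $q=2k-1$. Then $\min_i|X-t_i|^2=\Xi+W_t$, where $\Xi\sim\chi^2_{p-q}$ is independent of $W_t$, and the law of $W_t$ is free of $p$. Let $w_l=\min_tEW_t$ over $l$ centers, so that $w_l-w_k=B_k-B_l$.

One has $\inf_tE\min(W_t,L)\to w_l$ as $L\to\infty$. Indeed, along a subsequence of near-minimizers, each center converges or escapes, and at least one converges. Bounded convergence at a fixed truncation level, followed by monotone convergence, gives the lower bound $w_l$.

Let $\Gamma$ be the distribution function of $\Xi$. Then

$$\sup\Gamma'=\frac{1+o(1)}{2\sqrt{\pi p}},\qquad\sup|\Gamma''|=O(1/p).$$

For all $t$, $y$ and $L$,

$$P(\Xi+W_t\le y)\le E\,\Gamma(y-\min(W_t,L))\le\Gamma(y)-\Gamma'(y)\,E\min(W_t,L)+CL^2/p .$$

For the $l$-means centers, the same probability equals $\Gamma(y)-\Gamma'(y)w_l+O(1/p)$, uniformly in $y$. Now (1) is the integral of $P(\Xi+W_t>y)$ against the probability measure $d\Omega(\sqrt y)$. Letting $p\to\infty$ and then $L\to\infty$ gives, uniformly over bounded $\Omega\in\mathcal P$,

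$$V_l-V_k=(B_k-B_l)\int\Gamma'(y)\,d\Omega(\sqrt y)+o(p^{-1/2}).\tag{A.7}$$

The supremum of the integral over $\Omega$ is $\sup\Gamma'$. Together with (A.6), this proves the first claim.

*Step 3: the error rate.* By (A.7) with $l=1$, for large $p$, every bounded $\Omega$ satisfies $\varepsilon/(k-1)>(1-\varepsilon)(V_1-V_k)$. Let $G$ be uniform on the points $jLv$, $j=1,\dots,k-1$, where $v$ is a unit vector. The optimal value is at most $(1-\varepsilon)V_1$.

A configuration with no center within $L/4$ of one of these points has value at least $(1-\varepsilon)V_k+\varepsilon\,\Omega(L/4)/(k-1)$. This exceeds $(1-\varepsilon)V_1$ for large $L$, whether $\Omega$ is bounded or not. So $k-1$ centers escape as $L\to\infty$. The last one stays bounded, because $V_1<\Omega(\infty)$. The probability under $F$ of its cell tends to $1$, and the error rate tends to $1-1/k$. ∎

**Lemma 4.** *Under model (O), $\mathrm{ER}(U)-\mathrm{ER}^{\mathrm{BR}}\le C\,d(U)^2$, where $C$ depends only on $k$.*

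**Proof.** The Bayes rule is the same for all values of $(A,S)$. After conditioning and rescaling, it is therefore enough to treat (N), with a constant free of $m$. One may assume that $d=d(U)\le1/2$. Let $w_i=u_i-a_i$ with $\sum_i|w_i|^2=d^2$, and let $f_j$ be the component densities. The excess error rate is at most

$$\frac1k\sum_{i\ne j}\int_{E_{ij}}(f_j-f_i),$$

where $E_{ij}$ is the set classified as $j$ by $U_*$ and as $i$ by $U$.

Put $T=\rho\langle x,a_j-a_i\rangle$. Then $f_i=f_je^{-mT}$, and $T\sim N(m,2)$ under $f_j$. On $E_{ij}$,

$$0\le T\le\rho\langle x,w_i-w_j\rangle=\theta T+W ,$$

where $|\theta|\le d$, and $W$ is a linear form orthogonal to $T$. Hence $0\le T\le2|W|$ on $E_{ij}$. Under $f_j$, $W$ is independent of $T$ and $EW^2\le2(1+m^2)d^2$.

It remains to check that, for $b>0$,

$$E\big[\min(1,mT)\,1\{0\le T\le b\}\big]\le\frac{Cb^2}{1+m^2}.$$

For $m\le1$, the left-hand side is at most $b^2$. For $m>1$ and $b\le m/2$, it is at most $me^{-m^2/16}b^2$. For $m>1$ and $b>m/2$, it is at most $1\le4b^2/m^2$. ∎

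**Proof of Proposition 2.** The integrand of (b) is 1-Lipschitz in $U$, uniformly in $x$. By Lemma 3, a maximizer under $F_\varepsilon$ satisfies

$$(1-\varepsilon)\,c\,d(U)^2\le(1-\varepsilon)\big(Q(U_*)-Q(U)\big)\le\varepsilon\,d(U).$$

So $d(U)\le2\varepsilon/c$, and Lemma 4 concludes. ∎

**Proof of Theorem 5.** Let $g_U=\Phi\circ M_U$, and let $F_n$ be the empirical distribution of the unmodified sample. In Lemma 3, $\kappa$, $\gamma$ and $L=(1+|\mu_1|^2EA^2)^{1/2}$ are all free of $p$. Since $0\le g_U\le1$, the definition of $\hat U$ gives, with $d=d(\hat U)$,

$$c\,d^2\le Q(U_*)-Q(\hat U)\le2\varepsilon+\Psi(d),\qquad\Psi(b)=\sup_{d(U)\le b}\int(g_U-g_{U_*})\,d(F_n-F).$$

Note that $\Psi\ge0$. The vector contraction inequality (Maurer, 2016) states that, for 1-Lipschitz functions $h_l$ on $\mathbb R^k$ and independent random signs,

$$E\sup_f\sum_l\epsilon_lh_l(f(x_l))\le\sqrt2\,E\sup_f\sum_{l,i}\epsilon_{li}f_i(x_l).$$

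Apply it, after symmetrization, with $f_i(x)=\langle x,u_i-a_i\rangle$. By the Cauchy–Schwarz inequality,

$$E\Psi(b)\le2\sqrt2\,b\sqrt{kE|X|^2/n}\le Cb\sqrt{p/n}.$$

For $t^2\ge4\varepsilon/c$, Markov's inequality then gives

$$P(d>t)\le\sum_{l\ge0}P\big(\Psi(2^{l+1}t)\ge c\,4^lt^2/2\big)\le\frac Ct\sqrt{p/n}.$$

Taking $t^2=4\varepsilon/c+C^2p/(n\delta^2)$ and applying Lemma 4 proves the theorem.

If the data are centered at $\hat\mu$, each $g_U$ changes by at most $|\hat\mu|$, so that $2\varepsilon$ becomes $2\varepsilon+2|\hat\mu|$. Under (N), translating a rule by $\hat\mu$ changes its error rate by at most the total variation distance between $N(0,I)$ and $N(\hat\mu,I)$, which is at most $|\hat\mu|$. This proves the remark following the theorem. ∎
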